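\documentclass[a4paper,english]{lipics-v2018}
\usepackage{cite}
\usepackage{microtype}
\nolinenumbers

\newcommand{\nim}{\operatorname{nim}}
\newcommand{\tr}[1]{\mathsf{#1}}

\begin{document}
\title{Prescribed Nim-Values and Conditional Lower Bounds for Subtraction Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\subjclass{}
\maketitle

\begin{abstract}
In a subtraction game with subtraction set $S$, the winner from one heap of at most $n$ tokens can be found in time $\tilde O(n)$. For two heaps one computes nim-values, in time $O(n|S|)$ by dynamic programming or in time $\tilde O(mn)$ by an algorithm of Eppstein, where $m$ is the largest nim-value. We ask how freely these nim-values can be chosen, and whether the extra factor in the time is needed. We prove that Eppstein's games with hotspots, which appear to be more general, can be simulated by ordinary subtraction games, with heaps larger by a constant factor and nim-values larger by six. Using this, we show that every sequence of $N$ integers in $[0,N)$, with six added to each term, occurs along an arithmetic progression among the first $O(N\log N)$ nim-values of some subtraction game. This length is optimal up to a constant factor. We then prove two conditional lower bounds, for all constants $0<\alpha\le1$ and $\varepsilon>0$. Under the orthogonal vectors hypothesis in moderate dimension, two-heap positions with $m\le n^\alpha$ cannot be decided in time $O(n^{1+\alpha-\varepsilon})$. The same holds for $|S|\le n^\alpha$, unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search.
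\end{abstract}

\section{Introduction}

Around the year 1500, Luca Pacioli described a race to thirty in which two players take turns adding at most six to a running total~\cite{LarSah}. Counting down instead of up turns it into a \emph{subtraction game}. Such a game is specified by a set $S$ of positive integers and is played on heaps of tokens. A move reduces one heap by a member of $S$, and a player with no move loses. The \emph{nim-value} $\nim_S(x)$ of a heap of $x$ tokens is the least non-negative integer that differs from $\nim_S(x-s)$ for every $s\in S$ with $s\le x$. A position is \emph{cold} if the player about to move from it loses. By the theory of Sprague and Grundy~\cite{Spr,Gru}, one heap is cold exactly when its nim-value is zero, and two heaps form a cold position exactly when their nim-values are equal.

The definition gives a dynamic program that finds the nim-values of all heaps up to size $n$ in time $O(n|S|)$. Eppstein~\cite{Epp} used Boolean convolution to find the cold heaps in time $O(n\log^2n)$. His algorithm works for a wider class of games, in which certain heap sizes are declared to be \emph{hotspots} and a player who moves to one of them loses. By turning the heaps that have already been evaluated into hotspots, he finds one nim-value after another, in total time $O(mn\log^2n)$, where $m\le|S|$ is the largest nim-value in the range. Thus one heap takes nearly linear time, but both algorithms can take quadratic time for two heaps.

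There is some reason to expect that this gap could be closed. The first $n$ nim-values are determined by only $n$ bits, and they obey strong constraints. For instance, Ferguson~\cite{Fer} showed that the heaps of value one are always a translate of the heaps of value zero. Eppstein's algorithm uses no such structure, since it allows the hotspots to be arbitrary. So, which games with hotspots can really be left over when the first few nim-values of an ordinary game have been removed? And how much freedom is there in the later nim-values?

We will see that every game with hotspots occurs inside such a remainder, and that this freedom accounts, under complexity-theoretic assumptions, for the whole gap. Our results are the following.
\begin{itemize}
\item For every game with hotspots there is an ordinary subtraction game in which, for each $x$ that is not a hotspot, the heap $1000x+405$ has nim-value six more than that of $x$ (\autoref{thm:hotspots}). Here moves to hotspots are treated as illegal.
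\item Every sequence of $N$ integers in $[0,N)$, with six added to each term, occurs along an arithmetic progression among the first $O(N\log N)$ nim-values of a subtraction game. Some sequences need $\Omega(N\log N)$ (\autoref{thm:universal}).
\item Under the orthogonal vectors hypothesis, for all $0<\alpha\le1$ and $\varepsilon>0$, no algorithm decides two-heap positions with $m\le n^\alpha$ in time $O(n^{1+\alpha-\varepsilon})$ (\autoref{thm:ov}). Under the CNF hypothesis, this remains true for games with $|S|\le n^\alpha$ (\autoref{thm:sparse}).
\end{itemize}
Under these hypotheses, then, neither Eppstein's bound nor the bound for dynamic programming can be improved by a polynomial factor, at any polynomial growth rate of its parameter. These are worst-case statements with $S$ as part of the input. They do not apply to a single fixed game such as subtract-a-square.

The \emph{orthogonal vectors hypothesis}, in the moderate-dimension form that we use~\cite{GaoImpKolWil}, concerns two lists of $\nu$ vectors in $\{0,1\}^d$. It states that for no $\varepsilon>0$ can we decide in time $\nu^{2-\varepsilon}d^{O(1)}$ whether a vector of the first list is orthogonal (over the integers) to a vector of the second. The \emph{CNF hypothesis}~\cite{Cyg} states that for no $\varepsilon>0$ can we decide satisfiability of formulas in conjunctive normal form, with $N$ variables and $d$ clauses of unrestricted width, in time $2^{(1-\varepsilon)N}d^{O(1)}$. The second hypothesis implies the first, by a reduction of Williams~\cite{Wil}. The choice of assumptions matters, because refutations of the 3SUM hypothesis~\cite{AlmVas} and of the exponential time hypothesis~\cite{ETH} appeared in 2026, and the latter also rules out the usual, bounded-width, strong exponential time hypothesis. We use none of these. To our knowledge the CNF hypothesis has not been refuted; see~\cite{MIT,Kun} for its status after these developments.

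Earlier hardness results for subtraction games change the rules. Larsson and W\"astlund~\cite{LarWas} and Gurvich and Vyalyi~\cite{GurVya} treat games whose moves alter several heaps at once. Parfenov and Vyalyi~\cite{ParVya} treat one-dimensional recurrences with a different update function. Khadiev and Kravchenko~\cite{KhaKra} prove a quadratic query bound when each heap size has its own set of moves, so that the input itself has quadratic size. The closest result in spirit is that of Burke, Ferland, and Teng~\cite{BurFerTen}: in undirected geography the winner can be found in polynomial time, but the nim-value is PSPACE-hard to compute. Ours is a conditional separation of the same kind within polynomial time. Conditional lower bounds for other one-dimensional dynamic programs were given by K\"unnemann, Paturi, and Schneider~\cite{KunPatSch}.

On the structural side, Larsson~\cite{Lar} gives a criterion for an entire sequence to be the sequence of nim-values of a subtraction game, and Fox~\cite{Fox} constructs bounded aperiodic examples. Liang~\cite{Lia}, who credits the framework to Lomi\v{c}~\cite{Lom}, describes games in which long moves to one exceptional small heap raise the nim-values of chosen heaps from two to three. Our simulation begins with the same device. What we add is a way to make the raised heaps play an arbitrary game among themselves, with unbounded nim-values, while the other heaps stay undisturbed.

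\section{Simulations}

Ranges such as $[0,K)$ consist of integers, except where stated otherwise, and $\mathbb N$ includes zero. Sums and multiples of sets are taken elementwise. An \emph{option} of a position is a position that can be reached from it in one move.

\subsection{Nim-values with hotspots}

A player whose only moves lead to hotspots loses, just as a player with no moves does. We may therefore treat these moves as illegal. This does not change the cold positions, and it gives every position that is not a hotspot a nim-value. It will be convenient to specify the set $P$ of these \emph{open} positions in place of the hotspots.

For use in \autoref{sec:sparse}, we also allow a second coordinate. A \emph{hotspot game of width $K$} is given by a set $P\subseteq\mathbb N$ of open rows and a set $T$ of moves $(t,u)$ with $t\ge1$ and $u\in[0,K)$. Its positions are the pairs $(x,z)$ of a row $x\in P$ and a column $z\in[0,K)$. The move $(t,u)$ leads from $(x,z)$ to $(x-t,z-u)$, and is legal when this pair is again a position. We write $\nim(x,z)$ for the nim-value. Eppstein's games are the case $K=1$.

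\subsection{The five smallest values}

Given a hotspot game, define
\begin{align*}
S_0&=\{2,3,4,6,7,8,11,14,18,34\}\cup\bigl(1000P+\{304,368,404\}\bigr),\\
S&=KS_0\cup\{K(1000t+98)-u,\ K(1000t-98)-u\mid(t,u)\in T\}.
\end{align*}
We will show that the ordinary game with subtraction set $S$ simulates the given game.

Write each heap size as $Kb+e$, with \emph{block} $b\in\mathbb N$ and \emph{offset} $e\in[0,K)$. We call the amount by which a move reduces the block its \emph{drop}. A move $Ks$ with $s\in S_0$ has drop $s$ and preserves the offset. A move $K(1000t\pm98)-u$ has drop $1000t\pm98$ and changes the offset to $e+u$, provided that $e+u<K$. Otherwise it has drop $1000t\pm98-1$. Let
\[
G=\{5,15,35\}\cup\bigl(1000P+\{305,405\}\bigr),\qquad Z=\{1\}\cup(5\mathbb N\setminus G).
\]
By inspection, no drop equals one, no drop is divisible by five, and the drops congruent to $4$ modulo $5$ are exactly the members of $G-1$, all of which lie in $S_0$.

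\begin{lemma}\label{lem:small}
For $0\le v\le4$, a heap has nim-value $v$ if and only if its block belongs to $Z+2v$.
\end{lemma}

\begin{proof}
A positive difference of two members of $Z$ is one, a multiple of five, or a number $b-1$ with $b\in5\mathbb N\setminus G$. None of these is a drop.

Next, for every $b\in\mathbb N\setminus Z$ there is an $s\in S_0$ with $b-s\in Z$. All members of $G$ end in the decimal digit $5$, so $Z$ contains $10\mathbb N$, and we can choose $s$ according to the last digit of~$b$:
\begin{itemize}
\item If it is $2$, $3$, $4$, $6$, $7$, or $8$, let $s$ be that digit.
\item If it is $1$, then $b\ge11$. Let $s=11$.
\item If it is $5$, then $b\in G$. Let $s=b-1$.
\item If it is $9$, let $s=8$ for $b=9$ and $s=18$ for $b=19$. For $b\ge29$, either $s=4$ or $s=14$ works, because $5$ and $15$ are the only members of $G$ that differ by ten.
\end{itemize}

We now use induction on $v$, and for each $v$ induction on the heap size. Because $2,4,6,8$ are drops, the five sets $Z+2v$ are disjoint. So a heap with block in $Z+2v$ has nim-value at least $v$. It has no option with block in $Z+2v$, so its nim-value is exactly $v$. Consider any other heap with nim-value at least $v$. Its block $b$ is at least $2v$, because $0,1\in Z$ and hence the earlier translates of $Z$ cover $[0,2v)$. Applying the previous paragraph to $b-2v$ gives an option with block in $Z+2v$. So this heap does not have nim-value~$v$.
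\end{proof}

\subsection{Removing the hotspots}

Call a heap, and its block, \emph{live} if its nim-value is at least five. The sets $Z+2v$ of \autoref{lem:small} cover all even numbers and the numbers $1,3,5,7,9$. Every larger odd number is uniquely of the form $g+2v$ with $g\equiv5\pmod{10}$ and $0\le v\le4$, and it is covered unless $g\in G$. The live blocks are therefore the twelve \emph{initial} blocks
\[
11,13,15,17,19,21,23,\qquad 35,37,39,41,43,
\]
together with two \emph{groups} of five blocks for each $x\in P$,
\[
1000x+\{305,307,309,311,313\},\qquad 1000x+\{405,407,409,411,413\}.
\]
A heap whose block is in one of these two groups, and whose offset is $K-1-z$, will be said to \emph{lie over} the position $(x,z)$.

Define the \emph{reduced value} of a live heap to be its nim-value minus five. A live heap has options with each of the values $0,\dots,4$, and all of its options that are not live have such values. So its reduced value is the least non-negative integer that is not the reduced value of a live option.

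\begin{theorem}\label{thm:hotspots}
For every hotspot game of width $K$, the set $S$ above has at most $10+3|P|+2|T|$ elements, and every position $(x,z)$ satisfies
\[
\nim_S\bigl(K(1000x+405)+K-1-z\bigr)=\nim(x,z)+6.
\]
If no play of the hotspot game lasts more than $h$ moves, then all values of $\nim_S$ are at most $5h+21$.
\end{theorem}

\begin{proof}
All live blocks are odd, so a move between live heaps has an even drop. The even drops are the \emph{short} drops $2,4,6,8,14,18,34$, and \emph{long} drops, of at least $304$, that are congruent to $304$, $368$, $404$, $98$, or $902$ modulo $1000$. The last two kinds come from a pair $(t,u)\in T$ with $e+u<K$. For $e=K-1-z$ this condition says that $z-u\ge0$, and the new offset is $K-1-(z-u)$.

From the initial blocks no long drop is possible. For every offset we obtain:
\begin{center}
\begin{tabular}{l|ccccccccc}
block&11&13&15&17&19&21&23&35&37\\\hline
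live options&none&11&11--13&11--15&11--17&13--19&15--21&17,21&19,23,35\\
reduced value&0&1&2&3&4&0&1&1&0
\end{tabular}
\end{center}
Here and in the next table, ranges consist of odd numbers. All that we need from this calculation is that block $37$ has reduced value zero.

From a group, the only live blocks reached by short drops are in the same group. The long drops lead to the following residues modulo $1000$:
\begin{center}
\begin{tabular}{l|ccccc}
drop modulo $1000$&304&368&404&98&902\\\hline
from 305--313&1--9&937--945&901--909&207--215&403--411\\
from 405--413&101--109&37--45&1--9&307--315&503--511
\end{tabular}
\end{center}
For $x\in P$, let $\langle\rho;x,z\rangle$ denote the heap with block $1000x+\rho$ and offset $K-1-z$. The table gives the following complete lists of live options.
\begin{itemize}
\item The heap $\langle305;x,z\rangle$ has none, so its reduced value is zero.
\item The heap $\langle307;x,z\rangle$ has the option $\langle305;x,z\rangle$, and the option $\langle405;x',z'\rangle$ for each option $(x',z')$ of $(x,z)$.
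\item The heap $\langle405;x,z\rangle$ has an option in block $37$, by the drop $1000x+368$, and the option $\langle307;x',z'\rangle$ for each option $(x',z')$ of $(x,z)$.
\end{itemize}
Each of the last two heaps thus has one live option of reduced value zero, and one more for each option of $(x,z)$. By induction on $x$, both have reduced value $1+\nim(x,z)$. This proves the formula.

The table also shows that a move from a heap lying over $(x,z)$ to another live heap stays in the same group with the same offset, or enters the initial blocks, or leads to a heap lying over an option of $(x,z)$. A play through live heaps therefore visits at most $5(h+1)+12$ of them. A reduced value is at most the number of moves in the longest such play, which is at most $5h+16$.
\end{proof}

\subsection{Tracks}

Hotspots allow us to give different positions different sets of moves, by storing a state in the residue of the row. Related encodings have been used for games of higher dimension~\cite{Fin,LarWas}.

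A \emph{track game} of length $M$ and width $K$ has $k$ tracks, numbered from $1$ to $k$. Track $i$ has a \emph{level} $l_i\in[0,k)$ and a set $P_i\subseteq[0,M)$ of \emph{cells}. The positions are the triples $(i,x,z)$ with $x\in P_i$ and $z\in[0,K)$. For each ordered pair of distinct tracks there is a set $T_{ij}\subseteq(-M,M)\times[0,K)$ of moves. A move $(t,u)\in T_{ij}$ leads from $(i,x,z)$ to $(j,x-t,z-u)$ whenever the latter is a position. We require $T_{ij}$ to be empty if $l_i<l_j$, and to have only moves with $t>0$ if $l_i=l_j$. The \emph{size} of the game is $k+\sum|P_i|+\sum|T_{ij}|$.

\begin{lemma}\label{lem:tracks}
From a track game we can compute a subtraction set $S$, using a number of arithmetic operations linear in the size of the game, so that each position is represented by a heap whose nim-value is larger by six. These heap sizes and the members of $S$ are $O(k^4MK)$. For each track, the heap size is an explicit affine function of $x$ and $z$, increasing in $x$. If no play lasts more than $h$ moves, then all values of $\nim_S$ are at most $5h+21$.
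\end{lemma}

\begin{proof}
Let $c_i=2ki^2+i$ and $q=2c_k+1$. For $i\ne j$, the difference $c_i-c_j=(i-j)(2k(i+j)+1)$ determines $i-j$ by its residue modulo $2k$, and then determines $i+j$. These differences have absolute value less than $q/2$, so they are distinct and nonzero modulo $q$.

Form a hotspot game with an open row $q(Ml_i+x)+c_i$ for each cell $x$ of each track $i$, and a move
\[
\bigl(q(M(l_i-l_j)+t)+c_i-c_j,\ u\bigr)
\]
for each $(t,u)\in T_{ij}$. The conditions on levels make its first coordinate positive. By its residue modulo $q$, this move can lead only from a row of track $i$ to a row of track $j$, and there it acts as $(t,u)$ does. So the two games are isomorphic. As $q=O(k^3)$, the result follows from \autoref{thm:hotspots}.
\end{proof}

We abbreviate a move $(t,0)$ to $t$. We say that one track \emph{sees} another if it has all moves $t\in(-M,M)$ to it, so that every cell of the second track, in the same column, is an option.

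Our source of large nim-values is the following construction. A \emph{ladder with step $r$} consists of two tracks on the same level, with the same cells, in which the moves from either track to the other are the positive multiples of $r$ below $M$. If a cell has $v$ smaller cells in its residue class modulo $r$, then by induction its nim-value is $v$, on both tracks. This is a form of the classical bipartite graph on which greedy coloring uses many colors~\cite{Joh}. Apart from the two tracks of a ladder, we place each track on its own level, above all tracks to which it has moves.

\section{Prescribed nim-values}

Let $N\ge2$ and let $f$ be a function from $[0,N)$ to $[0,N)$. We would like to have equally spaced cells with nim-values $f(0),\dots,f(N-1)$. We will build a ladder containing logarithmically many copies of each value, and allow every move to the ladder except those that take the cell for some $x$ to a copy of $f(x)$. The danger is that the moves forbidden on behalf of other cells may hide all copies of a smaller value. This is the false positive problem of a Bloom filter~\cite{Blo}, with the complication that a ladder supplies only increasing hash functions.

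Set $r=\lceil2\log_2N\rceil+2$, $R=128r+1$, $M=RN$, and $K=1$. For each $j\in[0,r)$ choose a real number $\lambda_j$ between $1$ and $2$ and an integer $\beta_j\in[0,32N)$, all uniformly and independently, and define
\[
a_j(v)=r\bigl(\beta_j+\lfloor\lambda_jv\rfloor\bigr)+j\qquad(0\le v<N).
\]
These numbers are less than $34rN<M$, are congruent to $j$ modulo $r$, and increase strictly with $v$. In the ladder with step $r$ that has them as its cells, $a_j(v)$ therefore has nim-value $v$. Add a third track with cells $Rx$ for $x\in[0,N)$. Give it all moves $t\in(-M,M)$ to one track of the ladder, except for the numbers
\[
Rx'-a_i(f(x')),\qquad x'\in[0,N),\quad i\in[0,r).
\]
Then the cell $Rx$ has no option with nim-value $f(x)$.

\begin{lemma}\label{lem:bloom}
For $x,v\in[0,N)$ with $v\ne f(x)$, the probability that the cell $Rx$ has no option with nim-value $v$ is at most $2^{1-r}$.
\end{lemma}

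\begin{proof}
Say that $i$ \emph{hides} $j$ if, for some $x'\in[0,N)$,
\begin{equation}\label{eq:hide}
R(x-x')=a_j(v)-a_i(f(x')).
\end{equation}
The cell $a_j(v)$ is an option unless $j$ is hidden by some $i$, possibly $j$ itself. We first show that, whatever the random choices for the other indices may be, $j$ is hidden with probability at most $1/16$.

Suppose that \eqref{eq:hide} holds with $i=j$, and write $v'=f(x')$. We have $x'\ne x$, because $a_j$ is injective and $v\ne f(x)$. Since $R\equiv1\pmod r$, we have $x-x'=rw$ for a nonzero integer $w$, and \eqref{eq:hide} becomes
\[
Rw=\lfloor\lambda_jv\rfloor-\lfloor\lambda_jv'\rfloor.
\]
For a given $w$, which determines $x'$ and $v'$, this is possible only if $R|w|\le2|v-v'|$. It then confines $\lambda_j$ to a real interval of length $2/|v-v'|\le4/(R|w|)$. Summing over $0<|w|<N$, the probability that $j$ hides itself is at most $8(1+\ln N)/R\le4r/R<1/32$.

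For $i\ne j$, fix $\lambda_j$ as well. Reducing \eqref{eq:hide} modulo $r$ shows that $x'$ determines $i$. So there are at most $N$ relevant pairs $(x',i)$, and each satisfies \eqref{eq:hide} for at most one value of $\beta_j$. This contributes probability at most $1/32$, and completes the bound of $1/16$.

The event that $j$ is hidden by some $i\le j$ depends only on the choices with indices up to $j$, and has probability at most $1/16$ given the earlier choices. So, for any fixed set of at least $r/2$ indices, these events all occur with probability at most $4^{-r}$. There are at most $2^r$ such sets, so the probability that at least half of the indices $j$ are hidden by some $i\le j$ is at most $2^{-r}$. Exposing the choices in reverse order gives the same bound for $i\ge j$. If every index is hidden, one of these two things happens.
\end{proof}

\begin{theorem}\label{thm:universal}
For each $N\ge2$ there is an arithmetic progression $p_0<\dots<p_{N-1}=O(N\log N)$ such that, for every $f\colon[0,N)\to[0,N)$, some finite subtraction set $S$ satisfies
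\[
\nim_S(p_x)=f(x)+6\qquad\text{for all }x\in[0,N).
\]
Even if the progression is allowed to depend on $f$, some functions $f$ require $p_{N-1}\ge(1-o(1))N\log_2N$.
\end{theorem}

\begin{proof}
By \autoref{lem:bloom}, with probability at least $1-N^22^{1-r}\ge1/2$, every cell $Rx$ has options with all values below $f(x)$, and hence has nim-value $f(x)$. Apply \autoref{lem:tracks} with three tracks, width one, and length $M=O(N\log N)$. The resulting progression depends only on~$N$.

Conversely, the nim-values of the heaps smaller than $n$ depend only on $S\cap[1,n)$, and there are at most $n^2$ progressions of $N$ such heaps. If these suffice for all $f$, then $n^22^n\ge N^N$, which gives the lower bound.
\end{proof}

\section{Lower bounds}

The input to the \emph{two-heap problem} is a number $n$, a list of the members of a set $S\subseteq[1,n]$, and two heap sizes that are at most $n$. The task is to decide whether the two heaps form a cold position. We measure time on a word RAM. Our reductions are deterministic, so they apply to randomized algorithms as well if the hypotheses are assumed for such algorithms.

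\subsection{Orthogonal vectors}\label{sec:ov}

Let $A[0],\dots,A[\nu-1]$ and $B[0],\dots,B[\mu-1]$ be vectors in $\{0,1\}^d$, where $1\le\mu\le\nu$ and the coordinates are indexed by $j\in[0,d)$. We will represent the vectors of $A$ by moves and the vectors of $B$ by nim-values. A single position will then test all pairs $A[t],B[v]$ with a given sum $t+v$. We use eight tracks, of length $M=2d\nu$ and width one.
\begin{enumerate}
\item Track $\tr O$ has the single cell $0$ and no moves. Its nim-value is zero.
\item Tracks $\tr L$ and $\tr L'$ form a ladder with step $d$ and cells $[0,d\mu)$, and in addition both see $\tr O$. The cell $dv+j$ has nim-value $v+1$.
\item Track $\tr C$ has a cell $dv+j$ whenever $B[v]_j=1$. It sees $\tr O$, and its moves to $\tr L$ are all nonzero multiples of $d$ in $(-M,M)$. The options of the cell $dv+j$ have all of the values $0,\dots,\mu$ except $v+1$, so its nim-value is $v+1$.
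\item Track $\tr Q$ has the cells $dx$ for $x\in[0,2\nu)$, and sees $\tr O$. It has the move $dt-j$ to $\tr C$ whenever $t\in[0,\nu)$ and $A[t]_j=1$. It has the move $dt$ to $\tr L$ whenever $|t|<2\nu$ and $t\notin[0,\nu)$.
\item Track $\tr D$ has the same cells as $\tr Q$. It sees $\tr O$ and $\tr L$, and has the single move $0$ to $\tr Q$.
\item Tracks $\tr V$ and $\tr W$ each have the single cell $0$, and each see $\tr O$ and $\tr L$. Track $\tr W$ also sees~$\tr D$.
\end{enumerate}

\begin{lemma}\label{lem:ov}
Given $A$ and $B$, we can construct in time $O(d\nu)$ an instance of the two-heap problem with $n=O(d\nu)$ that is cold if and only if no $A[t]$ is orthogonal to any $B[v]$. All nim-values of its subtraction game are $O(\mu)$.
\end{lemma}

\begin{proof}
Consider the cell $dx$ of $\tr Q$ and an index $v\in[0,\mu)$, and let $t=x-v$. If $t\notin[0,\nu)$, the cell has an option of value $v+1$ on $\tr L$. If $t\in[0,\nu)$, it has no such option on $\tr L$, and it has one on $\tr C$ exactly when $A[t]_j=B[v]_j=1$ for some $j$. It always has an option of value zero, and never has one of value greater than $\mu$. So its nim-value is at most $\mu$ if there is an orthogonal pair with $t+v=x$, and is $\mu+1$ otherwise.

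Seeing $\tr O$ and $\tr L$ provides exactly the values $0,\dots,\mu$. Hence the cell $dx$ of $\tr D$ has nim-value $\mu+1$ if there is such a pair, and $\mu+2$ otherwise. It follows that $\tr W$ has nim-value $\mu+1$ exactly when there is no orthogonal pair at all, whereas $\tr V$ always has nim-value $\mu+1$.

Apply \autoref{lem:tracks}, and take the two heaps that represent $\tr V$ and $\tr W$. The track game has size $O(d\nu)$. A play makes fewer than $\mu$ moves within the ladder and a bounded number elsewhere, which gives the bound on the nim-values.
\end{proof}

\begin{theorem}\label{thm:ov}
Assume the orthogonal vectors hypothesis, and let $0<\alpha\le1$ and $\varepsilon>0$. Then no algorithm solves the two-heap problem in time $O(n^{1+\alpha-\varepsilon})$ on all instances whose nim-values are at most $n^\alpha$.
\end{theorem}

\begin{proof}
Given two lists of $\nu$ vectors, split the second into $O(\nu^{1-\alpha})$ parts, each with at most $\lceil\nu^\alpha\rceil$ vectors. Apply \autoref{lem:ov} to the first list and each part. If we take $n=cd\nu$ for a large enough constant $c$, depending on $\alpha$, then all nim-values are at most $n^\alpha$. The supposed algorithm would let us construct and decide all of these instances in time
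\[
O\Bigl(\nu^{1-\alpha}\bigl(d\nu+(d\nu)^{1+\alpha-\varepsilon}\bigr)\Bigr)=O\bigl(d^2\nu^{2-\min(\alpha,\varepsilon)}\bigr),
\]
contrary to the hypothesis.
\end{proof}

For $\alpha=1$ this says that, under the hypothesis, two heaps need time $n^{2-o(1)}$. In the same games the outcome of a single heap can be read off directly from \autoref{lem:small}.

\subsection{Small subtraction sets}\label{sec:sparse}

The subtraction sets of \autoref{thm:ov} are dense, even when their nim-values are small. To obtain a bound for sparse sets, we run many copies of the construction in parallel, one in each column. The copies share their moves.

Take a CNF formula with $N$ variables and $d$ clauses. Divide its variables into two sets of size $a$ and a third set of size $\kappa=N-2a\ge1$. As in Williams's reduction~\cite{Wil}, associate with an assignment to one of the sets the vector whose $j$th coordinate is one when the assignment satisfies no literal of clause $j$. Let $A$ and $B$ be the lists of these vectors for the first two sets, so that $\mu=\nu=2^a$. Let $K=2^\kappa$, and read the binary digits of a column $z\in[0,K)$ as an assignment to the third set. Let $F_j$ be the set of columns that satisfy no literal of clause~$j$. The combined assignment $(t,v,z)$ satisfies the formula exactly when there is no $j$ with $A[t]_j=B[v]_j=1$ and $z\in F_j$.

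We cannot afford one move for each member of $F_j$, so we build these sets one bit at a time. Begin with the tracks $\tr O,\tr L,\tr L'$ of \autoref{sec:ov}, now with width $K$.

\begin{lemma}\label{lem:spread}
Let $g\in\{0,\mu+1\}$, let $F$ be the set of columns in which some cell of a track $\tr U$ has nim-value $g$, and let $E\subseteq[0,K)$ have at most two members. By adding two one-cell tracks and $O(M)$ moves, we can obtain a track whose nim-value is $g$ in the columns that belong to $F+E$, and $g+1$ in all other columns.
\end{lemma}

\begin{proof}
Add tracks $\tr U'$ and $\tr U''$, each with the single cell $0$. If $g=\mu+1$, let both see $\tr O$ and $\tr L$. In either case, their options so far have exactly the values below $g$. Give $\tr U'$ all moves in $(-M,M)\times E$ to $\tr U$. Its nim-value is then greater than $g$ in the columns of $F+E$, and equal to $g$ in the others. Letting $\tr U''$ see $\tr U'$ gives $\tr U''$ the required values.
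\end{proof}

\begin{theorem}\label{thm:sparse}
Assume the CNF hypothesis, and let $0<\alpha\le1$ and $\varepsilon>0$. Then no algorithm solves the two-heap problem in time $O(n^{1+\alpha-\varepsilon})$ on all instances with $|S|\le n^\alpha$.
\end{theorem}

\begin{proof}
A track with the single cell $0$, whose only move is $(0,1)$ to $\tr O$, has nim-value zero in column $0$ and nowhere else. For each clause $j$ we have $F_j=E_0+\dots+E_{\kappa-1}$, where $E_i\subseteq\{0,2^i\}$ records the values of the $i$th variable of the third set that satisfy no literal of the clause. So $\kappa$ applications of \autoref{lem:spread} with $g=0$ produce a track $\tr F_j$ whose nim-value is zero in the columns of $F_j$ and one in the others.

Now add $\tr C$, $\tr Q$, $\tr D$, and $\tr V$ as in \autoref{sec:ov}, with one change: $\tr C$ no longer sees $\tr O$. Instead, for each $j$, it has the moves $dv+j$, for $v\in[0,\mu)$, to $\tr F_j$. The only option of its cell $dv+j$ outside $\tr L$ is then the cell of $\tr F_j$ in the same column. In a column of $F_j$ this option has value zero, and the cell has nim-value $v+1$ as before. In any other column the cell has no option of value zero, so its nim-value is zero. It then has no effect on $\tr Q$, which sees $\tr O$ anyway. By the argument of \autoref{lem:ov}, some cell of $\tr D$ has nim-value $\mu+1$ in column $z$ if and only if $z$ extends to a satisfying assignment. Let $F$ be the set of these columns.

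Starting from $\tr D$, apply \autoref{lem:spread} with $g=\mu+1$ and $E=\{0,2^i\}$, for $i=0,\dots,\kappa-1$ in turn. The last track has nim-value $\mu+1$ exactly in the columns that belong to $F+[0,K)$. Column $K-1$ is one of them if and only if $F$ is nonempty. Apply \autoref{lem:tracks}, and take the heaps that represent this track and $\tr V$ in column $K-1$. They form a cold position if and only if the formula is satisfiable.

The track game has $O(dN)$ tracks, length $M=2d\cdot2^a$, and size $O(dNM)$. So $S$ has $O(d^2N2^a)$ members and can be constructed in time $2^a(dN)^{O(1)}$. Its members and the two heap sizes are $O(d^5N^42^{N-a})$. Choose
\[
a=\left\lceil\frac{\alpha N}{1+\alpha}\right\rceil-1,\qquad n=\left\lceil2^{N/(1+\alpha)}(cdN)^{5/\alpha}\right\rceil
\]
for a large enough constant $c$. Then $a<\alpha N/(1+\alpha)\le N/2$, so $\kappa\ge1$ and $|S|\le n^\alpha$. Also $N-a\le N/(1+\alpha)+1$, so all moves and both heap sizes are at most $n$. The supposed algorithm would decide satisfiability in time
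\[
\bigl(2^{N/2}+2^{(1-\varepsilon/(1+\alpha))N}\bigr)(dN)^{O(1)},
\]
where the exponent of the polynomial factor depends only on $\alpha$. This contradicts the hypothesis.
\end{proof}

\section{Conclusions}

We have shown that ordinary subtraction games can simulate games with hotspots at a constant cost in heap size. As a consequence, $N$ equally spaced nim-values can be chosen freely from $[6,N+6)$ within $O(N\log N)$ heaps, which is as efficient as counting allows, up to a constant factor. The same simulation shows that the $\tilde O(mn)$ bound for evaluating two heaps has the best possible exponent under the orthogonal vectors hypothesis, and that the $O(n|S|)$ bound does under the CNF hypothesis. The reductions themselves are unconditional, so a polynomial improvement to either bound would give a faster algorithm for orthogonal vectors or for satisfiability, respectively.

We do not know whether there is a reduction in the other direction. Would a truly subquadratic algorithm for orthogonal vectors in moderate dimension give one for nim-values? Our results also leave open the complexity of subtract-a-square. Under the CNF hypothesis, an algorithm for that game with a running time polynomially below $mn$ would have to use more about the squares than upper bounds on their number and on their nim-values.

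\begin{thebibliography}{99}

\bibitem{AlmVas} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem{Blo} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM} 13(7):422--426, 1970.

\bibitem{BurFerTen} K.~Burke, M.~Ferland, and S.-H. Teng. Winning the war by (strategically) losing battles: settling the complexity of Grundy-values in undirected geography. arXiv:2106.02114, 2021.

\bibitem{Cyg} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms} 12(3):41, 2016.

\bibitem{Epp} D.~Eppstein. Faster evaluation of subtraction games. In \emph{Proc. FUN 2018}, LIPIcs 100, article 20, 2018. arXiv:1804.06515.

\bibitem{Fer} T.~S. Ferguson. On sums of graph games with last player losing. \emph{Internat. J. Game Theory} 3:159--167, 1974.

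\bibitem{Fin} A.~Fink. Lattice games without rational strategies. \emph{J. Combin. Theory Ser. A} 119(2):450--459, 2012.

\bibitem{Fox} N.~Fox. On aperiodic subtraction games with bounded nim sequence. arXiv:1407.2823, 2014.

\bibitem{GaoImpKolWil} J.~Gao, R.~Impagliazzo, A.~Kolokolova, and R.~Williams. Completeness for first-order properties on sparse structures with algorithmic applications. In \emph{Proc. SODA 2017}, pages 2162--2181.

\bibitem{Gru} P.~M. Grundy. Mathematics and games. \emph{Eureka} 2:6--8, 1939.

\bibitem{GurVya} V.~Gurvich and M.~Vyalyi. Computational hardness of multidimensional subtraction games. arXiv:2001.03962, 2020.

\bibitem{Joh} D.~S. Johnson. Worst case behavior of graph coloring algorithms. In \emph{Proc. 5th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 513--527, 1974.

\bibitem{KhaKra} K.~Khadiev and D.~Kravchenko. On the complexity of solving subtraction games. arXiv:1808.03494, 2018.

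\bibitem{Kun} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

\bibitem{KunPatSch} M.~K\"unnemann, R.~Paturi, and S.~Schneider. On the fine-grained complexity of one-dimensional dynamic programming. arXiv:1703.00941, 2017.

\bibitem{Lar} U.~Larsson. Comply subtraction games avoiding arithmetic progressions. arXiv:1206.5359, 2012.

\bibitem{LarSah} U.~Larsson and I.~Saha. A brief conversation about subtraction games. In \emph{Games of No Chance 6}, MSRI Publications 71, 2025. arXiv:2405.20054.

\bibitem{LarWas} U.~Larsson and J.~W\"astlund. From heaps of matches to the limits of computability. \emph{Electron. J. Combin.} 20(3):P41, 2013.

\bibitem{Lia} K.~Liang. Infinite subtraction games with periodic outcomes and aperiodic SG values. arXiv:2608.17654, 2026.

\bibitem{Lom} \v{S}.~Lomi\v{c}. \emph{Taking and breaking games}. Master's thesis, Czech Technical University in Prague, 2019.

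\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{ETH} OpenAI. The exponential time hypothesis is false. Preprint, \url{https://github.com/openai/math}, October 2026.

\bibitem{ParVya} A.~Parfenov and M.~Vyalyi. On the complexity of recurrence evaluation. arXiv:2606.01175, 2026.

\bibitem{Spr} R.~P. Sprague. \"Uber mathematische Kampfspiele. \emph{T\^ohoku Math. J.} 41:438--444, 1935.

\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348(2--3):357--365, 2005.

\end{thebibliography}
\end{document}
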